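# Tail Dependence of Optimal Copulas in Perfect-Realism and Output-Constrained Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under perfect realism, the reconstruction takes extreme values exactly as often as the source does. We ask whether it takes them at the same samples. To answer this, we determine the tail of the copula attaining the output-constrained rate-distortion function (OC-RDF), although the copula itself is rarely available in closed form. Let $-\lambda$ be the slope of the rate-distortion curve. For an exponential-type tail of rate $\alpha$ under perfect realism, mean squared error (MSE) distortion yields the Hüsler–Reiss tail copula, with tail dependence coefficient $\operatorname{erfc}(\alpha/(4\sqrt\lambda))$. Mean absolute error (MAE) distortion yields the coefficient $(1-\alpha/(2\lambda))_+$, which vanishes below a positive critical rate. For unequal marginals under MSE, we identify three regimes, governed by the product of the two tail scales. In the light-tailed regime, we show that log-concavity forces tail independence and that, without it, the dependence can oscillate between $0$ and $1$. The main tool is a theorem that recovers the tail copula of a totally positive density from its cross ratios. We also obtain the limiting law of the reconstruction error for a class of vector sources.

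## I. Introduction

The rate-distortion-perception function at perfect realism (PR-RDPF) is the least rate at which a source can be described within a given distortion when the reconstruction must have the law of the source [1], [2]. Prescribing an arbitrary output law gives the OC-RDF [3], whose Lagrangian form is entropic optimal transport (EOT). Serra, Stavrou and Kountouris [4] expressed these problems as projections onto a set of copulas and used this to compute their values. Recent developments include the survey [5] and the Gaussian extremal inequality of [6].

In [4] the optimal copula is a computational device. It also records something that realism leaves open. A realistic reconstruction of a rainfall record contains the right number of floods, but they need not fall on the right days. Copula theory measures such agreement by the *tail dependence coefficient*. We are not aware of an earlier study of this coefficient for the optimizers of the above problems.

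The optimizer is a minimum information copula [7], and its normalizing functions are seldom known [8]. The standard exception is the Gaussian copula, which is tail independent [9]. Hüsler and Reiss [10] obtained their family by letting the Gaussian correlation tend to one. Lalancette [11] characterized that family by a pairwise interaction structure, among models assumed to be homogeneous. Tails of *unregularized* transport plans were studied by de Valk and Segers [12], while diffusion approximations of EOT [13], [14] require the regularization to vanish. Finally, the local dependence function $\partial_u\partial_v\log c$ of [15] is known to grow like $u^{-2}$ on the diagonal for Archimedean copulas with regularly varying generators [16], [17]. We need the opposite implication: the distortion prescribes the local dependence, and the tail must be deduced from it at a fixed rate.

### A. Contributions

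**(i)** We prove that the limiting cross ratios of a totally positive copula density, above a sharp threshold, force the tail copula to exist and determine it explicitly (Theorem 1). **(ii)** We identify three tail regimes of the OC-RDF, and hence of EOT, under MSE (Theorem 2), with a closed form for the PR-RDPF (Corollary 1). **(iii)** We construct a light-tailed source whose optimal copula has no tail dependence coefficient (Theorem 3). **(iv)** We find a phase transition for the PR-RDPF under MAE (Theorem 4). **(v)** We derive the optimal test channel in the far tail of vector sources with Lipschitz log-density (Theorem 5).

The proofs borrow three ideas. Exchanging the partners of two pairs, and passing the product structure to a limit, come from the cyclical invariance approach to EOT [18], [19]. Reducing a tail problem to uniqueness of a coupling of infinite measures is the strategy of [12]. Maximizing an increment over a compact family of translates comes from the classical proof of the Choquet–Deny theorem [20, Ch. XI].

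### B. Notation

A random variable $X$ has distribution function (d.f.) $F_X$ and, when it exists, density $f_X$. Its upper quantile function is $q_X(u)=F_X^{-1}(1-u)$, which is decreasing. We write $\Phi$ for the standard normal d.f., $x_+=\max(x,0)$, and $*$ for convolution. Logarithms are natural. Limits in $t$ are taken as $t\downarrow0$.

## II. Preliminaries

### A. The optimal copula of the OC-RDF

Let $\mu,\nu$ be laws on $\mathbb R$ with continuous d.f.'s. We consider $\Delta(x,y)=(x-y)^2$ with finite second moments, and $\Delta(x,y)=|x-y|$ with $\mu=\nu$ and finite first moment.

**Definition 1.** (OC-RDF and PR-RDPF) The OC-RDF is
$$R_{OC}(D)=\min\{I(X;Y):\ X\sim\mu,\ Y\sim\nu,\ \mathbb E\Delta(X,Y)\le D\}.\tag{1}$$
The PR-RDPF is the case $\nu=\mu$.

Let $D_{\min}$ be the least distortion of a coupling, and $D_{\max}$ the distortion of the independent coupling. We always take $D_{\min}<D<D_{\max}$. The next lemma collects standard facts.

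**Lemma 1.** *The function $R_{OC}$ is differentiable, and $D\mapsto\lambda=-R_{OC}'(D)$ is a decreasing bijection onto $(0,\infty)$. The minimizer of (1) is unique. Its density with respect to $\mu\otimes\nu$ is $a(x)b(y)e^{-\lambda\Delta(x,y)}$ with $a,b>0$, and one may take $a=b$ if $\mu=\nu$. The same holds for the PR-RDPF of a density on $\mathbb R^d$ under MSE.*

*Proof:* See Appendix A.

Let $(X,Y)$ be the minimizer, and put $U=1-F_X(X)$ and $V=1-F_Y(Y)$. Large values thus correspond to small $U$ and $V$. Lower tails are handled by reflection. The d.f. $C$ of $(U,V)$ is the *optimal copula*, with density
$$c(u,v)=a(q_X(u))\,b(q_Y(v))\,e^{-\lambda\Delta(q_X(u),q_Y(v))}.\tag{2}$$

**Definition 2.** (Cross ratio) For a positive copula density $c$ on $(0,1)^2$, let
$$\Theta(u,u';v,v')=\log\frac{c(u,v)\,c(u',v')}{c(u,v')\,c(u',v)},\qquad \Theta[u,w]=\Theta(u,w;u,w).$$
The density is *totally positive* (TP2) if $\Theta\ge0$ whenever $u\le u'$ and $v\le v'$.

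The unknown functions $a,b$ cancel from the cross ratios of (2). This density is TP2 because $\Delta$ is convex in $x-y$. We use three elementary consequences of total positivity, together with their transposes.

- **(P1)** $\Theta$ is additive over rectangles, and so increases with the rectangle.
- **(P2)** For $u<u'$, the ratio $c(u',v)/c(u,v)$ is nondecreasing in $v$. Hence $\mathbb P(V>v\mid U=u)$ is nondecreasing in $u$.
- **(P3)** For $u_1<u<u_2$, the row $c(u,\cdot)$ is bounded by a multiple of $c(u_1,\cdot)+c(u_2,\cdot)$. Hence all rows are integrable if almost all are.

By (P3), after rescaling a null set of rows and columns, we may assume that each of them integrates to one.

### B. Tail copulas

**Definition 3.** (Tail copula) Let $\chi(t)=C(t,t)/t=\mathbb P(V\le t\mid U\le t)$. When the limits exist, the *tail copula* is $\Lambda(u,v)=\lim_t C(tu,tv)/t$, and the *tail dependence coefficient* is $\chi=\lim_t\chi(t)$.

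**Remark 1.** (Operational meaning) Consider block codes for an i.i.d. source, with any amount of common randomness and with each $Y_i\sim\nu$. Suppose their rates tend to $R_{OC}(D)$ and their distortions tend to $D$. By the usual converse, the mutual information of $n^{-1}\sum_i\operatorname{Law}(X_i,Y_i)$ is at most the rate. Compactness and uniqueness force this law to converge weakly to the minimizer of (1). For every such sequence of codes and each fixed $t$, $\chi(t)$ is therefore the limiting expected proportion of samples above $q_X(t)$ that are reconstructed above $q_Y(t)$.

**Definition 4.** (Tail classes) A law with upper quantile function $q$ belongs to the *max-domain of attraction* $\mathrm{MDA}(\gamma)$, with scale $s(t)>0$, if
$$\frac{q(tu)-q(t)}{s(t)}\to\frac{u^{-\gamma}-1}{\gamma}\qquad\text{for all }u>0,\tag{3}$$
where the limit is $-\log u$ for $\gamma=0$. It has *tail rate* $\alpha\in[0,\infty]$ if $q(t)-q(Kt)\to\alpha^{-1}\log K$ for all $K>1$.

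Under (3), $s$ is regularly varying at $0$ with index $-\gamma$. Moreover, $q(t)\sim s(t)/\gamma$ if $\gamma>0$, and $q(t)=O(t^{-\eta})$ for every $\eta>0$ if $\gamma\le0$ [21, Sec. 1.2 and App. B]. A law has tail rate $\alpha$ whenever its hazard rate $f/(1-F)$ tends to $\alpha$ at the right endpoint. Thus $\alpha=0$ for Pareto and lognormal laws, $0<\alpha<\infty$ for exponential, Laplace and gamma laws, and $\alpha=\infty$ for Gaussian and uniform laws.

## III. Main Results

### A. From cross ratios to the tail copula

In this subsection, $c$ is any positive TP2 copula density. We first give a condition under which extreme ranks are matched with comparably extreme ranks. Define
$$e_1(t,K)=\mathbb P(V>Kt\mid U\le t),\qquad e_2(t,K)=\mathbb P(U>Kt\mid V\le t),$$
and $\varepsilon(K)=\sup_{t}\max_i e_i(t,K)$.

**Lemma 2.** *(a) If $\liminf_t\Theta[t,K_1t]>\log K_1$ for some $K_1>1$, then $\varepsilon(K)\to0$ as $K\to\infty$. (b) If $\Theta[t,Kt]\to\infty$ for every $K>1$, then $\chi=1$.*

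*Proof:* See Appendix B.

The next theorem identifies the limit. It makes no regularity assumption on the normalizing functions.

**Theorem 1.** (Cross ratios determine the tail) *Suppose that, for some convex $W:\mathbb R\to\mathbb R$ and all $u,v>0$,*
$$\Theta(t,tu;t,tv)\to W(\log v)+W(-\log u)-W\!\left(\log\frac vu\right)-W(0).\tag{4}$$
*Assume that $\omega:=W'(+\infty)-W'(-\infty)>1$, and let $\mathcal L(\theta)=\int e^{\theta z-W(z)}dz$. Then exactly one $\theta$ satisfies $\mathcal L(\theta)=\mathcal L(\theta-1)<\infty$. If $Z$ has density $e^{\theta z-W(z)}/\mathcal L(\theta)$, the tail copula exists and equals*
$$\Lambda(u,v)=\mathbb E\min\{u,\,ve^{-Z}\}.\tag{5}$$
*Moreover, the law of $\log(V/U)$ given $U=t$ converges weakly to that of $Z$.*

*Proof:* See Appendix C.

**Remark 2.** (On Theorem 1) The threshold is sharp. For each $\omega\in[0,1]$, Theorem 4 below provides a copula that satisfies (4) and has $\chi=0$.

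### B. MSE distortion

Under MSE we have $\Theta[t,Kt]=2\lambda\,\Xi_K(t)$, where
$$\Xi_K(t)=\big(q_X(t)-q_X(Kt)\big)\big(q_Y(t)-q_Y(Kt)\big)$$
depends only on the marginals.

**Theorem 2.** (Tail regimes of the OC-RDF) *The following hold under MSE, at every distortion level.*

*(i) If $\Xi_K(t)\to\infty$ for all $K>1$, then $\chi=1$.*

*(ii) Let $\mu\in\mathrm{MDA}(\gamma_X)$ and $\nu\in\mathrm{MDA}(\gamma_Y)$, with $2\lambda s_X(t)s_Y(t)\to\kappa\in(0,\infty)$. Then $\gamma_X=-\gamma_Y=:\gamma$, and Theorem 1 applies with $W(z)=\kappa e^{\gamma z}/\gamma^2$ if $\gamma\ne0$, and with $W(z)=\kappa z^2/2$ if $\gamma=0$. In the latter case $\Lambda$ is the Hüsler–Reiss tail copula*
$$\Lambda(u,v)=u\,\Phi\!\left(\frac{\log(v/u)}{\tau}-\frac\tau2\right)+v\,\Phi\!\left(\frac{\log(u/v)}{\tau}-\frac\tau2\right),\qquad\tau=\kappa^{-1/2}.\tag{6}$$

*(iii) If $\Xi_K(t)\to0$ for all $K>1$, then $\liminf_t\chi(t)=0$. If in addition one marginal has a log-concave density, or both lie in max-domains of attraction with $(\gamma_X,\gamma_Y)\ne(0,0)$, then $\chi=0$.*

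*Proof:* See Appendix D.

**Remark 3.** (On Theorem 2) Under (3), the three cases correspond to $s_Xs_Y$ tending to infinity, to a positive constant, or to zero. If $\gamma_X+\gamma_Y\neq0$, the limit always exists and the sign of $\gamma_X+\gamma_Y$ decides the case. Pairs for which $s_Xs_Y$ has no limit are not covered. The regime does not depend on the rate. For example, take a Gaussian source and $1-F_Y(y)=e^{-y^p}$. Then $\chi=1$ for $p<2/3$, $0<\chi<1$ for $p=2/3$, and $\chi=0$ for $p>2/3$.

For equal marginals, we obtain a closed form.

**Corollary 1.** (PR-RDPF under MSE) *Let $\mu=\nu$ have tail rate $\alpha$. If $\alpha=\infty$, assume also that $\mu$ is log-concave. Then*
$$\chi=\operatorname{erfc}\!\left(\frac{\alpha}{4\sqrt\lambda}\right).\tag{7}$$
*If $0<\alpha<\infty$, then (6) holds with $\tau=\alpha/\sqrt{2\lambda}$, and the law of $Y-X$ given $U=t$ converges weakly to $\mathcal N\big(-\alpha/(4\lambda),\,1/(2\lambda)\big)$.*

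*Proof:* See Appendix D.

The extra assumption for light tails cannot be dropped.

**Theorem 3.** (Oscillating tail dependence) *There is a source in $\mathrm{MDA}(0)$, with hazard rate tending to infinity, whose PR-RDPF copula under MSE satisfies*
$$\liminf_t\chi(t)=0,\qquad\limsup_t\chi(t)=1$$
*at every distortion level.*

*Proof:* See Appendix E.

### C. MAE distortion

Under MAE, the tail rate suffices in all cases, and the regime does depend on the coding rate.

**Theorem 4.** (Phase transition for the PR-RDPF) *Let $\mu=\nu$ have tail rate $\alpha\in[0,\infty]$. Under MAE,*
$$\chi=\left(1-\frac{\alpha}{2\lambda}\right)_+.\tag{8}$$
*If $0<\alpha<2\lambda$, the tail copula is symmetric, and for $u\le v$,*
$$\Lambda(u,v)=u\left[1-\frac{\alpha}{2\lambda}\left(\frac uv\right)^{\lambda/\alpha-1/2}\right].\tag{9}$$

*Proof:* See Appendix F.

By Lemma 1, each source with $0<\alpha<\infty$ has a unique critical distortion $D_c\in(0,D_{\max})$ at which $\lambda=\alpha/2$. Its optimal copula is tail dependent exactly when $D<D_c$.

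**Remark 4.** (Relation to moment estimates) For scalar sources, the estimate in [4] replaces the logarithms of the normalizing functions in (2) by polynomials. A density of that form is bounded, so it gives mass $O(t^2)$ to $[0,t]^2$. When $\chi>0$, the true mass is asymptotic to $\chi t$. No finite number of moment constraints can then reproduce the joint tail.

### D. Vector sources

The error law in Corollary 1 extends to vector sources under a global condition on the density.

**Theorem 5.** (Test channel in the far tail) *Let $f$ be a density on $\mathbb R^d$ with finite second moment and with $\log f$ Lipschitz. Suppose that $f(x_n+z)/f(x_n)\to e^{-\langle g,z\rangle}$ for all $z$, for some sequence $(x_n)$ and some $g\in\mathbb R^d$. For the PR-RDPF minimizer under MSE, the law of $Y-X$ given $X=x_n$ converges in total variation to $\mathcal N\big(-g/(4\lambda),\,I_d/(2\lambda)\big)$.*

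*Proof:* See Appendix G. Conditioning refers to the continuous version of the joint density obtained there.

**Remark 5.** (On Theorem 5) The mean error $\nabla\log f/(4\lambda)$ appears in [13] as a first-order approximation for $\lambda\to\infty$. Theorem 5 shows that the corresponding Gaussian step becomes exact in the far tail at every fixed $\lambda$.

## IV. Numerical Results

The values in this section are evaluations of the formulas above.

*Scalar Case:* The table lists the upper tail coefficient $\chi$ for the four unit-variance sources considered in [4].

| Source | $\alpha$ | Distortion | $\lambda=1/4$ | $\lambda=1$ | $\lambda=4$ | $\lambda=16$ |
|---|---|---|---|---|---|---|
| Exponential | $1$ | MSE | 0.48 | 0.72 | 0.86 | 0.93 |
| Exponential | $1$ | MAE | 0 | 0.50 | 0.88 | 0.97 |
| Laplace | $\sqrt2$ | MSE | 0.32 | 0.62 | 0.80 | 0.90 |
| Laplace | $\sqrt2$ | MAE | 0 | 0.29 | 0.82 | 0.96 |
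| Gaussian, uniform | $\infty$ | either | 0 | 0 | 0 | 0 |

*Vector Case:* Let $f(x)\propto\exp(-\sqrt{x^T\Sigma^{-1}x})$ on $\mathbb R^2$, where $\Sigma$ has unit diagonal and off-diagonal entry $\rho$. Along the rays $(1,\pm1)$, Theorem 5 gives an inward bias of length $1/(4\lambda\sqrt{1\pm\rho})$. For $\rho=0.9$, an extreme that opposes the correlation is pulled inward $\sqrt{19}\approx4.4$ times as far as one that follows it.

## References

[1] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," *Proc. ICML*, 2019.

[2] M. Li, J. Klejsa, and W. B. Kleijn, "On distribution preserving quantization," arXiv:1108.3728.

[3] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] G. Serra, P. A. Stavrou, and M. Kountouris, "Copula-based estimation of continuous sources for a class of constrained rate-distortion-functions," arXiv:2401.17089.

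[5] P. A. Stavrou, G. Serra, and M. Kountouris, "Rate-distortion-perception theory: Redefining the fundamental limits of information representation," arXiv:2607.17232.

[6] J. Zou, J. Chen, A. Özgür, and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041.

[7] T. Bedford and K. J. Wilson, "On the construction of minimum information bivariate copula families," *Ann. Inst. Statist. Math.*, vol. 66, 2014.

[8] Y. Chen and T. Sei, "A proper scoring rule for minimum information copulas," arXiv:2204.03118.

[9] M. Sibuya, "Bivariate extreme statistics, I," *Ann. Inst. Statist. Math.*, vol. 11, 1960.

[10] J. Hüsler and R.-D. Reiss, "Maxima of normal random vectors: Between independence and complete dependence," *Statist. Probab. Lett.*, vol. 7, 1989.

[11] M. Lalancette, "On pairwise interaction multivariate Pareto models," *Stat*, vol. 12, 2023.

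[12] C. de Valk and J. Segers, "Tails of optimal transport plans for regularly varying probability measures," arXiv:1811.12061.

[13] M. Agarwal, Z. Harchaoui, G. Mulcahy, and S. Pal, "Langevin diffusion approximation to same marginal Schrödinger bridge," arXiv:2505.07647.

[14] G. Mulcahy and S. Pal, "Diffusion approximations to Schrödinger bridges and the convergence of entropic potentials," arXiv:2609.22595.

[15] P. W. Holland and Y. J. Wang, "Dependence function for continuous bivariate densities," *Commun. Statist. Theory Methods*, vol. 16, 1987.

[16] D. Kurowicka and W. T. van Horssen, "On an interaction function for copulas," *J. Multivariate Anal.*, vol. 138, 2015.

[17] I. Sukeda and T. Sei, "Relative local dependence of bivariate copulas," arXiv:2407.16948.

[18] E. Bernton, P. Ghosal, and M. Nutz, "Entropic optimal transport: Geometry and large deviations," arXiv:2102.04397.

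[19] P. Ghosal, M. Nutz, and E. Bernton, "Stability of entropic optimal transport and Schrödinger bridges," arXiv:2106.03670.

[20] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[21] L. de Haan and A. Ferreira, *Extreme Value Theory: An Introduction*. Springer, 2006.

[22] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2022.

## Appendix A: Proof of Lemma 1

The couplings form a weakly compact convex set. On this set, $I$ is convex and lower semicontinuous, and the mean distortion is continuous. So (1) is attained and $R_{OC}$ is convex. Finite block approximations of an optimal transport plan show that $R_{OC}$ is finite above $D_{\min}$. It is positive below $D_{\max}$ and vanishes at $D_{\max}$.

Every subgradient $-\lambda$ at $D$ is therefore negative. Every minimizer at $D$ has distortion $D$ and minimizes $I+\lambda\mathbb E\Delta$. For a nonnegative cost in $L^1(\mu\otimes\nu)$, this EOT problem has a unique solution, with density $a(x)b(y)e^{-\lambda\Delta(x,y)}$ and $a,b>0$ [22, Thm. 4.2]. Since $\Delta$ is not almost everywhere a sum of a function of $x$ and a function of $y$, the solution determines $\lambda$. This gives differentiability.

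Conversely, for each $\lambda>0$, the EOT solution solves (1) at its own distortion. It is neither independent nor an optimal transport plan, so this distortion lies in $(D_{\min},D_{\max})$. If $\mu=\nu$, uniqueness implies symmetry, and $b$ is a multiple of $a$. ∎

## Appendix B: Proof of Lemma 2

**An exchange inequality.** Under either hypothesis, there are $K_1>1$, $\delta>0$ and $t_0<1/K_1$ such that $\Theta[t,K_1t]\ge(1+\delta)\log K_1$ for $t\le t_0$. Place consecutive squares of this form along the diagonal of $[u,\min(w,t_0)]^2$. By (P1) and $\min(w,t_0)\ge wt_0$, there is a constant $B_0$ with
$$\Theta[u,w]\ge(1+\delta)\log(w/u)-B_0,\qquad 0<u\le w<1.\tag{10}$$

Let $K\ge1$ and $Kt<1$. The quantity $t^2e_1(t,K)e_2(t,K)$ is the integral of $c(u,v')c(u',v)$ over $u,v\le t$ and $u',v'>Kt$. By (P1),
$$c(u,v')c(u',v)\le c(u,v)\,c(u',v')\,e^{-\Theta[t,\min(u',v')]}.$$
The first factor on the right integrates to at most $t$. The exponential is at most $e^{-\Theta[t,u']}+e^{-\Theta[t,v']}$. Since the marginals are uniform, (10) yields
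$$e_1(t,K)\,e_2(t,K)\le2\int_K^{1/t}e^{-\Theta[t,rt]}\,dr\le\frac{2e^{B_0}}{\delta}K^{-\delta}.\tag{11}$$

**Part (b).** For fixed $K>1$, the integral in (11) tends to zero by (10) and dominated convergence. Also $1-\chi(t)\le K-1+e_i(t,K)$ for both $i=1,2$. Hence $\limsup_t(1-\chi(t))\le K-1$. Let $K\downarrow1$.

**Part (a).** By symmetry, it suffices to treat $e_1$. Fix $\eta\in(0,1)$. Choose $K_0\ge1$ such that the right side of (11) at $K_0$ is at most $\eta/2$. Choose $M>4$ such that $(1+\delta)\log(M/4)-B_0\ge\log2$. We show that $e_1(t,K)\ge\eta$ forces a bound on $K$ that does not depend on $t$.

Suppose $e_1(t,K)\ge\eta$. Put $v_0=Kt<1$ and $p(w)=\mathbb P(V>v_0\mid U=w)$. Consider any $w$ with
$$t\le w\le v_0/(MK_0).\tag{12}$$
By (P2), $p(w)\ge\eta$ and $e_1(4w,K_0)\ge\eta$. Then (11) gives $e_2(4w,K_0)\le1/2$, that is, $C(4K_0w,4w)\ge2w$. The function $g(u)=\mathbb P(V\le4w\mid U=u)$ is nonincreasing, so
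$$2w\le\int_0^{4K_0w}g(u)\,du\le w+4K_0w\,g(w).$$
Consequently $1-p(w)\ge g(w)\ge1/(4K_0)$. The odds $p/(1-p)$ therefore lie in $[\eta,4K_0]$ throughout the range (12).

The ratio $\ell(v)=c(Mw,v)/c(w,v)$ is nondecreasing. By (P1) and (10),
$$\log\frac{\ell(v_0)}{\ell(4w)}=\Theta(w,Mw;4w,v_0)\ge\Theta[4w,Mw]\ge\log2.$$
It follows that $p(Mw)\ge\ell(v_0)p(w)$, and that
$$1-p(Mw)\le\ell(v_0)\Big(1-p(w)-\frac{g(w)}2\Big)\le\ell(v_0)\big(1-p(w)\big)\Big(1-\frac1{8K_0}\Big).$$
So each step $w\mapsto Mw$ multiplies the odds by at least $(1-1/(8K_0))^{-1}$. If $M^jt$ lies in the range (12), then $\eta\,(1-1/(8K_0))^{-j}\le4K_0$. This bounds $j$, and hence $K$, in terms of $\eta$, $\delta$ and $B_0$. ∎

## Appendix C: Proof of Theorem 1

**Step 1: Limit points have product form.** This step uses only (4). The functions $\Lambda_t(u,v)=C(tu,tv)/t$ vanish on the axes and are 1-Lipschitz in each variable. Let $\mathcal S$ be the set of their locally uniform limit points as $t\downarrow0$. This set is nonempty, compact, and invariant under the dilations $\Lambda\mapsto\Lambda(r\,\cdot,r\,\cdot)/r$. We identify each of these functions with the measure on $(0,\infty)^2$ of which it is the d.f.

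Write (4) as $\Theta_t(u,v)\to\Theta_0(u,v)$. On each quadrant with corner $(1,1)$, $\Theta_t$ is monotone in each variable. Since $\Theta_0$ is continuous, the convergence is locally uniform. The measure
$$e^{-\Theta_t}\,d\Lambda_t=\frac{t\,c(tu,t)\,c(t,tv)}{c(t,t)}\,du\,dv$$
is a product measure. Product measures $m$ are characterized by the identity $m(\phi\otimes\psi)\,m(\tilde\phi\otimes\tilde\psi)=m(\phi\otimes\tilde\psi)\,m(\tilde\phi\otimes\psi)$ for compactly supported continuous functions. This identity passes to vague limits. Hence $e^{-\Theta_0}d\Lambda$ is a product measure for every $\Lambda\in\mathcal S$.

**Step 2: The limiting equations.** For $K=e^L$, we have $\Theta[t,Kt]\to W(L)+W(-L)-2W(0)$. Divided by $L$, this tends to $\omega>1$ as $L\to\infty$. Thus Lemma 2(a) applies. For $\Lambda\in\mathcal S$, it gives
$$0\le u-\Lambda(u,Ku)\le u\,\varepsilon(K),\tag{13}$$
together with the transposed bound. So both marginals of $\Lambda$ are Lebesgue measure.

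In the rest of this appendix, we use the coordinates $x=\log u$ and $y=\log v$, and write $k=e^{-W}$. By Step 1, $\Lambda=k(y-x)\,\sigma_1(dx)\,\sigma_2(dy)$ for some measures $\sigma_1,\sigma_2$. Its first marginal is $G(x)\sigma_1(dx)=e^xdx$, where $G(x)=\int k(y-x)\sigma_2(dy)>0$. Therefore $G$ is finite almost everywhere. The kernel $k(y-x)$ is TP2, so $G$ is finite everywhere, as in (P3).

Thus $\sigma_1$ has density $A(x)=e^x/G(x)$, and similarly $\sigma_2$ has a positive density $B$. For all $x$ and $y$,
$$A(x)\int k(y-x)B(y)\,dy=e^x,\qquad B(y)\int k(y-x)A(x)\,dx=e^y.\tag{14}$$
We normalize $A(0)=1$. Define the probability measures
$$P_x(dy)=e^{-x}A(x)k(y-x)B(y)\,dy,\qquad P_y^*(dx)=e^{-y}A(x)k(y-x)B(y)\,dx.$$

**Step 3: Compactness.** As in (P2), $P_x$ is stochastically increasing in $x$. Let $u=e^x$ and $K\ge2$. Averaging over first coordinates in $(u,2u]$ and in $(0,u]$, respectively, and using (13), we get
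$$P_x(y>x+\log K)\le2\varepsilon(K/2),\qquad P_x(y\le x-\log K)\le\frac{\Lambda(u,u/K)}{u}\le\frac1K.$$
Hence, for each $\eta>0$, there is $L$ such that $P_x(|y-x|\le L)\ge e^{-\eta}$ for all $x$ and all $\Lambda\in\mathcal S$. Let $L'$ be the Lipschitz constant of $W$ on $[-L-1,L+1]$. For $|x-x'|\le1$,
$$\frac{G(x')}{G(x)}=\int\frac{k(y-x')}{k(y-x)}\,P_x(dy)\ge e^{-\eta-L'|x-x'|}.$$
The same bound holds with $x$ and $x'$ interchanged. So the functions $\log A$ are uniformly equicontinuous over $\mathcal S$, and by symmetry so are the functions $\log B$. The bounds $e^{-\eta}\le\int_{-L}^Lk(y)B(y)dy\le1$ then keep $\log B(0)$ bounded.

A continuous normalized pair $(A,B)$ is determined by its measure. By the Arzelà–Ascoli theorem, $\mathcal S$ is therefore also compact for locally uniform convergence of $(\log A,\log B)$. Dilations act on these pairs as translations, up to normalization.

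**Step 4: A maximum principle.** Fix $h>0$, and let $\phi(x)=A(x+h)/A(x)$ and $\psi(y)=e^hB(y)/B(y+h)$. Evaluating (14) at $x+h$ and $y+h$ gives
$$\frac1{\phi(x)}=\int\frac{dP_x}{\psi},\qquad\psi(y)=\int\phi\,dP_y^*.\tag{15}$$
Let $\mathcal T\subseteq\mathcal S$ be nonempty, compact and translation invariant. Let $m$ be the maximum of $\phi(0)$ over $\mathcal T$. By invariance, $\phi\le m$ everywhere for every element of $\mathcal T$, and then $\psi\le m$ by (15).

At a maximizer, $1/m=\int\psi^{-1}dP_0$. Since $P_0$ has a positive density and $\psi$ is continuous, $\psi\equiv m$. By (15), $\phi\equiv m$ as well. The elements of $\mathcal T$ with $\phi\equiv m$ thus form another nonempty, compact, translation invariant set. The same argument works when $m$ is the minimum.

**Step 5: Uniqueness.** Apply Step 4 to $\mathcal S$ with shift $h$ and maximum $m$. Apply it again to the resulting set with shift $\sqrt2h$. We obtain an element with $\phi\equiv m$ for which $A(x+z)/A(x)$ does not depend on $x$ whenever $z$ lies in the dense group $h\mathbb Z+\sqrt2h\mathbb Z$. By continuity, $A(x)=e^{(1-\theta)x}$ for some $\theta$.

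The second equation in (14) now gives $B(y)=e^{\theta y}/\mathcal L(\theta-1)$. The first gives $\mathcal L(\theta)=\mathcal L(\theta-1)<\infty$. This equation has at most one solution, because $\log\mathcal L$ is strictly convex on its domain. Hence $m=e^{(1-\theta)h}$.

The minimum of $\phi(0)$ over $\mathcal S$ has the same value, by the same argument. Since $h$ was arbitrary, every element of $\mathcal S$ has $A(x)=e^{(1-\theta)x}$. So $\mathcal S$ is a single measure, the one under which $u$ has Lebesgue measure and $v=ue^Z$ with $Z$ independent of $u$. Its d.f. is (5).

Finally, $u\mapsto\Lambda_t(u,v)$ is concave by (P2), with supergradient $\mathbb P(V\le tv\mid U=t)$ at $u=1$. The limit (5) is differentiable there, with derivative $\mathbb P(Z\le\log v)$. The supergradients converge to this derivative, which proves the last claim. ∎

## Appendix D: Proof of Theorem 2 and Corollary 1

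By (2),
$$\Theta(t,tu;t,tv)=2\lambda\big(q_X(tu)-q_X(t)\big)\big(q_Y(tv)-q_Y(t)\big).\tag{16}$$
Part (i) follows from Lemma 2(b).

**Part (ii).** The product $s_Xs_Y$ is regularly varying and has a positive finite limit, so $\gamma_X+\gamma_Y=0$. By (3), the limit of (16) is
$$\frac{\kappa}{\gamma^2}\left(v^\gamma+u^{-\gamma}-(v/u)^\gamma-1\right)\ \ \text{if }\gamma\ne0,\qquad\kappa\log u\log v\ \ \text{if }\gamma=0.$$
This is (4) for the stated $W$, and $\omega=\infty$. If $\gamma=0$, then $\theta=1/2$ and $Z\sim\mathcal N(\tau^2/2,\tau^2)$. Evaluating (5) gives (6).

**Part (iii), lower limit.** By (P1), (4) holds with $W=0$. By Step 1 of Appendix C, any $\Lambda\in\mathcal S$ is a product measure. Its marginals are dominated by Lebesgue measure. A nonzero product measure with locally finite marginals has two finite factors, so $\Lambda$ has finite mass. Therefore $\liminf_t\chi(t)\le\Lambda(K,K)/K$, which tends to zero as $K\to\infty$.

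**Part (iii), a sufficient condition for $\chi=0$.** Suppose that for every $K>1$, uniformly over $t\le u\le u'\le Kt$ and $v\ge t$,
$$\log\frac{c(u,v)}{c(u',v)}\le\log\frac{u'}u+o(1).\tag{17}$$
For $1<L<K$ and $u,v\in[t,Lt]$, we then have
$$1\ge\int_u^{Kt}c(u',v)\,du'\ge(1-o(1))\,t\,c(u,v)\log(K/L).$$
The part of $[0,Lt]^2$ outside $[t,Lt]^2$ has mass at most $2t$. Hence $\limsup_t\chi(t)\le2/L+L/\log(K/L)$. Letting $K\to\infty$ and then $L\to\infty$ gives $\chi=0$.

It remains to prove (17). Given $X=x$, the law of $Y$ is proportional to $e^{2\lambda xy-\lambda y^2}b(y)\nu(dy)$. This exponential family is defined for all $x$ in the interior of the convex hull of the support of $\mu$. Its mean $m(x)$ is smooth and nondecreasing there, and its log-normalizer has derivative $2\lambda m(x)$. Thus
$$\log\frac{c(u,v)}{c(u',v)}=2\lambda\int_{q_X(u')}^{q_X(u)}\big(q_Y(v)-m(x)\big)\,dx.\tag{18}$$

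**The case $(\gamma_X,\gamma_Y)\ne(0,0)$.** Here $s_Xs_Y\to0$, so $\gamma_X+\gamma_Y\le0$. After interchanging $X$ and $Y$ if necessary, $\gamma_X<0$. For small $t$, we have $m(x)\ge m(q_X(1/2))$ in (18). So (18) is bounded above by a constant times $s_X(t)(1+|q_Y(t)|)$.

If $\gamma_Y>0$, this bound is $O(s_Xs_Y)$. If $\gamma_Y\le0$, then $s_X$ decays like a positive power of $t$, while $q_Y$ grows more slowly than every power of $1/t$. In both cases the bound tends to zero, which proves (17).

**The log-concave case.** We may assume that $f_X$ is log-concave. The function $J(w)=f_X(q_X(w))$ is concave, since its derivative $-(\log f_X)'(q_X(w))$ is nonincreasing. Extend it continuously to $[0,1]$. Define
$$S(w)=\int_0^w\big[q_Y(u)-m(q_X(u))\big]du=\mathbb E[Y\mathbf 1_{V\le w}]-\mathbb E[Y\mathbf 1_{U\le w}].$$
We claim that
$$0\le S(w)\le J(w)/(2\lambda).\tag{19}$$
The lower bound holds because $\{V\le w\}$ maximizes $\mathbb E[Y\mathbf 1_E]$ among events $E$ of probability $w$.

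For the upper bound, let $g(x)=\mathbb P(V\le w\mid X=x)$. This function is smooth and nondecreasing, with $\mathbb Eg(X)=w$ and
$$g'(x)=2\lambda\big(\mathbb E[Y\mathbf 1_{V\le w}\mid X=x]-m(x)g(x)\big).$$
Since $m$ is nondecreasing and $0\le g\le1$,
$$\mathbb E[m(X)g(X)]\le\mathbb E[m(X)\mathbf 1_{U\le w}]=\mathbb E[Y\mathbf 1_{U\le w}].$$
Therefore $2\lambda S(w)\le\mathbb Eg'(X)$. Let $T\in[0,1]$ be a random variable with $\mathbb P(T>u)=g(q_X(u))$ for $0<u<1$. Then $\mathbb ET=w$, and Jensen's inequality gives
$$\mathbb Eg'(X)=\mathbb E[J(T)\mathbf 1_{0<T<1}]\le\mathbb EJ(T)\le J(w).$$
This proves (19).

Now fix $L>1$. We use the monotonicity of $m\circ q_X$, the bounds (19), and $J(Lw)\le LJ(w)$. For $Lw<1$, they give
$$m(q_X(w))\ge\frac{1}{(L-1)w}\int_w^{Lw}m(q_X(u))\,du\ge q_Y(Lw)-\frac{L}{L-1}\cdot\frac{J(w)}{2\lambda w}.$$
Insert this in (18), with $x=q_X(w)$ and $dx=-dw/J(w)$. In the range of (17), we obtain
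$$\log\frac{c(u,v)}{c(u',v)}\le2\lambda\,\Xi_{KL}(t)+\log\frac{u'}u+\frac{\log K}{L-1}.$$
Letting $t\downarrow0$ and then $L\to\infty$ proves (17).

**Corollary 1.** The cases $\alpha=0$ and $\alpha=\infty$ follow from (i) and (iii). Otherwise, (3) holds with $\gamma=0$ and $s=1/\alpha$, so $\kappa=2\lambda/\alpha^2$. Then $\chi=2\Phi(-\tau/2)$, which is (7). By monotonicity, $q(te^z)-q(t)\to-z/\alpha$ locally uniformly in $z$. So the conditional law of $Y-X$ converges to that of $-Z/\alpha$. ∎

## Appendix E: Proof of Theorem 3

**The source.** Let $b_1=2$ and $b_{n+1}=b_n^6+1$. We construct a law on $[0,\infty)$, with d.f. $F$, density $f$ and positive hazard rate $H$, such that
$$1-F(x)=\exp(-b_n^8-b_nx)\qquad\text{for }x\in[b_n,b_n^6].\tag{20}$$
On $[0,b_1]$, take any smooth positive hazard rate that matches (20).

Divide the unit gap $[b_n^6,b_{n+1}]$ into thirds. Let $1/H$ fall smoothly from $1/b_n$ to a value $\delta_n\le1/b_{n+1}$, stay there, and then rise to $1/b_{n+1}$, with slopes $O(1/b_n)$. The integral of $H$ over the gap is at most $b_{n+1}$ when $\delta_n=1/b_{n+1}$, and it grows continuously to infinity as $\delta_n\downarrow0$. So $\delta_n$ can be chosen to match (20).

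Then $H\to\infty$ and $(1/H)'\to0$. The latter is von Mises' sufficient condition for $\mathrm{MDA}(0)$ [21, Thm. 1.1.8]. Theorem 2(iii) gives $\liminf_t\chi(t)=0$.

**Choice of thresholds.** Fix $\lambda$ and let $k(z)=e^{-\lambda z^2}$. The optimal law $\pi$ has density $\beta(x)k(x-y)\beta(y)$, where $\beta=af$ and $\beta\cdot(k*\beta)=f$ almost everywhere. Since $k$ is the convolution square of a Gaussian function, the Cauchy–Schwarz inequality gives
$$\pi(E\times E')^2\le\pi(E\times E)\,\pi(E'\times E').\tag{21}$$

Write $b=b_n$ with $n$ large, and put $G(x)=\int_0^bk(x-y)\beta(y)dy$. The constant $c_0=\int_0^1\beta\in(0,\infty)$ does not depend on $n$. On $[0,b]$ we have $k*\beta\ge c_0e^{-\lambda b^2}$, so $\int_0^b\beta\le e^{\lambda b^2}/c_0$. Hence, for $x\ge b$,
$$c_0e^{-\lambda x^2}\le G(x)\le c_0^{-1}e^{\lambda b^2-\lambda(x-b)^2}.$$
By (20), $G^2>f$ at $b^3$ and $G^2<f$ at $b^5$. Choose $x_0\in(b^3,b^5)$ with $G(x_0)^2=f(x_0)$. Set
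$$t_n=1-F(x_0)=f(x_0)/b,\qquad N=\lambda(x_0-b).$$
Note that $N/b^2\to\infty$. The function $G(x)e^{\lambda(x-b)^2}$ is nonincreasing on $[b,\infty)$. Therefore
$$G(x)\ge\sqrt{f(x_0)}\,e^{N(x_0-x)}\ \text{ on }[b,x_0],\qquad G(x)\le\sqrt{f(x_0)}\,e^{-N(x-x_0)}\ \text{ on }[x_0,\infty).\tag{22}$$

**Little mass crosses $x_0$.** Let $E=(x_0,\infty)$ and $E'=(b,x_0]$. On $E'$, (20) and (22) give
$$\beta(y)\le f(y)/G(y)\le\sqrt{f(x_0)}\,e^{-(N-b)(x_0-y)}.$$
Since $k\le1$, (21) yields
$$\pi(E\times E')\le\sqrt{t_n}\int_{E'}\beta\le t_n\frac{\sqrt b}{N-b}=o(t_n).$$

Next, divide $E$ into consecutive intervals $E_0,E_1,\dots$ of length $1/N\le1$. By (20), for large $n$,
$$\mu(E_j)\le f(x_0)/N+1-F(b^6)\le2f(x_0)/N.$$
Also $e^{-\lambda}\big(\int_{E_j}\beta\big)^2\le\pi(E_j\times E_j)\le\mu(E_j)$. With (22), this gives
$$\pi(E\times[0,b])=\int_E\beta G\le f(x_0)\sqrt{\frac{2e^\lambda}{N}}\sum_{j\ge0}e^{-j}=O\!\left(\frac{b\,t_n}{\sqrt N}\right)=o(t_n).$$
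Thus $1-\chi(t_n)=\pi(E\times[0,x_0])/t_n\to0$. ∎

## Appendix F: Proof of Theorem 4

Write $q=q_X$. Here $\Theta[t,Kt]=2\lambda(q(t)-q(Kt))$, so the case $\alpha=0$ follows from Lemma 2(b). For $\alpha>0$, (4) holds with $W(z)=\lambda|z|/\alpha$ and $\omega=2\lambda/\alpha$.

**The case $\alpha<2\lambda$.** Theorem 1 applies, and $\theta=1/2$ because $W$ is even. The density of $Z$ is $\frac{\omega^2-1}{4\omega}e^{(z-\omega|z|)/2}$. For $u\le v$,
$$\Lambda(u,v)=u-\mathbb E(u-ve^{-Z})_+=u-\frac u\omega\left(\frac uv\right)^{(\omega-1)/2}.$$
This is (9), and (8) follows by setting $u=v=1$.

**The case $\alpha\ge2\lambda$.** Put $a_\pm(u)=a(q(u))e^{\pm\lambda q(u)}$, so that $c(u,v)=a_+(u)a_-(v)$ for $v<u$. Define
$$A_-(u)=\int_0^ua_-,\qquad A_+(u)=\int_u^1a_+,\qquad p(u)=\mathbb P(V<u\mid U=u).$$
By the symmetry of $c$,
$$p=a_+A_-,\qquad1-p=a_-A_+,\qquad A_-(u)A_+(u)=u(1-\chi(u)),\qquad\chi(u)=\frac2u\int_0^up.\tag{23}$$
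It follows that $\big(\log(A_-/A_+)\big)'=1/\big(u(1-\chi(u))\big)$ almost everywhere. The odds $r=p/(1-p)$ equal $e^{2\lambda q}A_-/A_+$. Hence, for $u>t$,
$$\log\frac{r(u)}{r(t)}=\int_t^u\frac{dw}{w(1-\chi(w))}-2\lambda\big(q(t)-q(u)\big)\ge\int_t^u\chi(w)\frac{dw}w-o(1).\tag{24}$$
The inequality uses $1/(1-\chi)\ge1+\chi$ and $2\lambda/\alpha\le1$. The error term is uniform for bounded $u/t$.

By (23), it suffices to show that $p(t)\to0$. Suppose instead that $p(t_n)\ge\eta>0$ along some sequence $t_n\downarrow0$. Choose $K>2$ with $\frac\eta2(K/2)^{\eta/2}\ge3$.

For large $n$, (24) gives $p\ge\eta/2$ on $[t_n,4Kt_n]$. By (23), $\chi\ge\eta/2$ on $[2t_n,4Kt_n]$. A second application of (24) gives $r\ge3$, that is, $p\ge3/4$, on $[Kt_n,4Kt_n]$. Then (23) yields $\chi(4Kt_n)\ge2\cdot\frac34\cdot\frac34>1$, which is impossible. ∎

## Appendix G: Proof of Theorem 5

Let $k(z)=e^{-\lambda|z|^2}$. The optimal density is $\beta(x)k(x-y)\beta(y)$, with $\beta\cdot(k*\beta)=f$ almost everywhere. Below, $\lesssim$ hides constants that depend only on $d$, $\lambda$ and the Lipschitz constant of $\log f$.

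**Bounds on $\beta$.** For the unit cube $Q$ centered at $x$,
$$e^{-\lambda d}\Big(\int_Q\beta\Big)^2\le\mathbb P(X\in Q,\,Y\in Q)\lesssim f(x).$$
Summing over cubes and using the Gaussian decay of $k$ gives $k*\beta\lesssim\sqrt f$ everywhere. We take the version $\beta=f/(k*\beta)$, so that $\beta\gtrsim\sqrt f$. This implies $k*\beta\gtrsim\sqrt f$, and hence $\beta\lesssim\sqrt f$. It follows that $|\nabla k*\beta|\lesssim\sqrt f$, so $\log\beta$ is Lipschitz.

**The limiting equation.** The functions $w_n(z)=\beta(x_n+z)/\sqrt{f(x_n+z)}$ are therefore uniformly Lipschitz and bounded away from zero and infinity. They satisfy
$$\int w_n(z)\,w_n(z+y)\,k(y)\sqrt{\frac{f(x_n+z+y)}{f(x_n+z)}}\,dy=1.\tag{25}$$
Let $\varrho(y)\propto k(y)e^{-\langle g,y\rangle/2}$ be the density of the Gaussian law in the theorem. By dominated convergence, every locally uniform limit point of $(w_n)$, multiplied by a fixed constant, gives a function $w$ with
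$$w(z)\int w(z+y)\varrho(y)\,dy=1\qquad\text{for all }z.\tag{26}$$

**Uniqueness.** Let $\overline w=\sup w$ and $\underline w=\inf w$. Equation (26) gives $\overline w\le1/\underline w$ and $\underline w\ge1/\overline w$, so $\overline w\,\underline w=1$. A limit $\tilde w$ of translates of $w$ satisfies (26), with $\tilde w\ge\underline w$ and $\tilde w(0)=\overline w$. Then $\int\tilde w\varrho=\underline w$, which forces $\tilde w\equiv\underline w$. Thus $\overline w=\underline w=1$.

At $z=0$, the integrand in (25) is the density of $Y-X$ given $X=x_n$. We have shown that it converges pointwise to $\varrho$. Scheffé's lemma gives convergence in total variation. ∎
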